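# A direct stability proof for heterogeneously parameterized tube model predictive control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanema, Lazar and Tóth showed that tube model predictive control (MPC) of linear parameter-varying (LPV) systems is recursively feasible and asymptotically stabilizing even when the tube parameterization changes along the horizon. This paper gives a short, self-contained proof of their theorem. The hypotheses are those used in the original proof: nested scheduling information, a contractive terminal set, a parameterization that can represent a shifted tube at every stage, a compatible terminal cost, and a $\mathcal K_\infty$ upper bound on the optimal cost. No Lyapunov theorem or comparison lemma is invoked. Stability follows by applying one telescoping inequality twice, which gives a closed-form $\mathcal{KL}$ bound for every feasible initial state. Two scalar examples clarify how the original statement must be read.

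## 1 Introduction

The subject of this paper is predictive control of constrained LPV systems $x(k+1)=A(\theta(k))x(k)+B(\theta(k))u(k)$, whose scheduling variable $\theta$ is measured on-line but uncertain in the future. A tube-based controller optimizes a sequence of sets, together with feedback laws that map each set into the next. Common choices are homothetic tubes [2,3] and scenario trees [4]. Hanema, Lazar and Tóth [1] allow a different choice at each prediction step, and call the resulting scheme heterogeneously parameterized tube MPC (HpTMPC). Their main result, Theorem 29, gives conditions for its recursive feasibility and asymptotic stability.

The proof in [1] has the usual two steps [5]. A shifted tube is shown to lower the cost, using auxiliary results on images, stage costs, restrictions and successor tubes. A Lyapunov theorem for time-varying systems is then quoted from [6,7]. Analyses of other tube formulations also pass through Lyapunov functions, see, e.g., [8,9]. The textbook proofs of the second step [10,11] derive a scalar recursion for the Lyapunov function, make the recursion monotone, iterate it, and construct a $\mathcal{KL}$-function from the iterates.

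The contribution of this paper is a proof that needs none of this machinery. The terminal controller is treated as one more stage of the tube, so that a single inclusion gives both feasibility and the cost decrease. The decrease telescopes to

$$\sum_{i=j}^{k}\|x(i)\|^c\le g(\|x(j)\|)^c\qquad(0\le j\le k),$$

where $c$ is the exponent in the stage cost and $g\in\mathcal K_\infty$ is explicit. This inequality is used once to find a time at which the state is small, and once more starting from that time. The outcome is

$$\|x(k)\|\le g\!\left(\frac{g(\|x(0)\|)}{(k+1)^{1/c}}\right),$$

which is already a $\mathcal{KL}$ estimate.

The underlying ideas have earlier sources. Shifting a solution and appending a terminal controller is standard [5]. The scaled terminal set and the terminal cost estimate used below come from [1,3]. Deducing stability from summability goes back to Datko [12], and the closest nonlinear discrete-time results are the summability criteria of Teel, Nešić, Loría and Panteley [13]. Restarting from a time at which the state is small is a classical device [14], and Grimm et al. [15] use a similar selection along predicted trajectories. What is offered here is their combination into a complete proof with an explicit bound. No result of these works is used as a premise.

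Section 2 fixes the setting and Section 3 describes the tube synthesis problem. Section 4 contains the hypotheses, the theorem and its proof. Section 5 gives the two examples, and Section 6 concludes. Statement numbers of [1] refer to the arXiv version.

## 2 Preliminaries

### 2.1 Notation and basic definitions

Write $\mathbb N=\{0,1,\dots\}$ and $[a..b]=\{i\in\mathbb N\mid a\le i\le b\}$. Following [1], a set is *proper* if it contains the origin and has non-empty interior. A *PC-set* is proper, compact and convex. The gauge of a non-empty set $X$ with respect to a PC-set $S$ is

$$\Psi_S(X)=\inf\{\mu\ge0\mid X\subseteq\mu S\}.$$

When this number is finite, $X\subseteq\Psi_S(X)S$ by compactness, and $\Psi_S(\alpha X)=\alpha\Psi_S(X)$ for $\alpha\ge0$. Convexity gives $\alpha S\subseteq S$ for $\alpha\in[0,1]$.

The class $\mathcal K$ consists of the continuous, strictly increasing functions on $\mathbb R_+$ that vanish at zero. Its unbounded members form $\mathcal K_\infty$. A continuous function $\beta(r,t)$ is in $\mathcal{KL}$ if it is of class $\mathcal K$ in $r$ and, for each $r>0$, decreases strictly to zero as $t\to\infty$.

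### 2.2 Problem setting

The system is

$$x(k+1)=A(\theta(k))x(k)+B(\theta(k))u(k),\qquad k\in\mathbb N,\tag{1}$$

with $A,B$ affine and $\theta(k)\in\Theta$. The constraints are $x(k)\in\mathbb X$ and $u(k)\in\mathbb U$, where $\mathbb X,\mathbb U$ are polytopic PC-sets. Both $x(k)$ and $\theta(k)$ are known at time $k$.

**Definition 1.** The origin of the closed loop is *asymptotically stable on* $\mathcal X\subseteq\mathbb X$ if there is a $\beta\in\mathcal{KL}$ such that $\|x(k)\|\le\beta(\|x(0)\|,k)$ for all $k\in\mathbb N$, all $x(0)\in\mathcal X$, and all admissible scheduling signals (Section 2.3).

For proper and compact $\mathcal X$, this is the regional asymptotic stability of [1, Definition 3].

### 2.3 Scheduling tubes

Fix a horizon $N\ge1$. A *scheduling tube* is a sequence $\mathbf\Theta=\{\Theta_i\}_{i=0}^{N-1}$ of non-empty subsets of $\Theta$. The relation $\mathbf\Theta^+\sqsubseteq\mathbf\Theta$ means that $\Theta_i^+\subseteq\Theta_{i+1}$ for all $i\in[0..N-2]$.

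A signal $\theta$ is *admissible* if it comes with scheduling tubes $\mathbf\Theta_k$ that start with $\{\theta(k)\}$ and satisfy $\mathbf\Theta_{k+1}\sqsubseteq\mathbf\Theta_k$. This is what Algorithm 1 of [1] requires. The choice $\mathbf\Theta_k=\{\{\theta(k)\},\Theta,\dots,\Theta\}$ makes every signal with values in $\Theta$ admissible.

## 3 HpTMPC: the synthesis problem

### 3.1 Parameterized tubes

A controller $K$ is $\mathcal{CH}_1$ if it is continuous and $K(\alpha x,\theta)=\alpha K(x,\theta)$ whenever $\alpha\ge0$ and both sides are defined. The image of a set $X$ under $K$, for a scheduling set $\Theta'$, is

$$\mathcal I(X,\Theta'|K)=\{A(\theta)x+B(\theta)K(x,\theta)\mid x\in X,\ \theta\in\Theta'\}.$$

**Definition 2.** A *tube* for $\mathbf\Theta$ is a pair $\mathbf T=(\{X_i\}_{i=0}^N,\{K_i\}_{i=0}^{N-1})$ of sets and $\mathcal{CH}_1$ controllers $K_i:X_i\times\Theta_i\to\mathbb U$ such that

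$$\mathcal I(X_i,\Theta_i|K_i)\subseteq X_{i+1}\cap\mathbb X,\qquad i\in[0..N-1].$$

A *heterogeneous parameterization structure* $\mathcal P_N$ specifies, separately for each stage $i$, a parameterized family of sets and a parameterized family of controllers. It *represents* $\mathbf T$ if every $X_i$ and $K_i$ belongs to the corresponding family.

Fix such a structure and a terminal set $X_{\rm f}$. Let $\mathcal T_N(x,\mathbf\Theta)$ be the set of represented tubes with $X_0=\{x\}$ and $X_N\subseteq X_{\rm f}$. The feasible region, called the domain of attraction in [1], is

$$\mathcal X_N(\mathbf\Theta)=\{x\in\mathbb X\mid\mathcal T_N(x,\mathbf\Theta)\ne\emptyset\}.$$

### 3.2 Cost function

Let $c\ge1$, let $Q,R$ have full column rank, and let $F$ be a non-negative function of sets. Define

$$\ell(X,K,\Theta')=\sup_{(x,\theta)\in X\times\Theta'}\bigl(\|Qx\|^c+\|RK(x,\theta)\|^c\bigr),$$

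$$J_N(\mathbf T,\mathbf\Theta)=\sum_{i=0}^{N-1}\ell(X_i,K_i,\Theta_i)+F(X_N).$$

The tube synthesis problem is

$$V(x,\mathbf\Theta)=\min\{J_N(\mathbf T,\mathbf\Theta)\mid\mathbf T\in\mathcal T_N(x,\mathbf\Theta)\}.\tag{2}$$

As in [1], the minimum is taken to be attained whenever the problem is feasible.

## 4 HpTMPC: feasibility and stability

### 4.1 Conditions on the design

From here on, $\Psi=\Psi_{X_{\rm f}}$.

**Assumption 3.** The set $X_{\rm f}\subseteq\mathbb X$ is a PC-set, and $K_{\rm f}:X_{\rm f}\times\Theta\to\mathbb U$ is a $\mathcal{CH}_1$ controller with $\lambda:=\Psi(\mathcal I(X_{\rm f},\Theta|K_{\rm f}))<1$.

Given $\mathbf T\in\mathcal T_N(x,\mathbf\Theta)$, put $\gamma=\Psi(X_N)\in[0,1]$ and extend the tube by one stage:

$$\bar X_i=X_i\ \ (i<N),\qquad \bar X_N=\gamma X_{\rm f},\qquad \bar X_{N+1}=\lambda\gamma X_{\rm f},\qquad K_N=K_{\rm f},\qquad\Theta_N=\Theta.$$

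**Definition 4.** Let $\mathbf T\in\mathcal T_N(x,\mathbf\Theta)$ with $\Theta_0=\{\theta\}$, let $x^+=A(\theta)x+B(\theta)K_0(x,\theta)$, and let $\mathbf\Theta^+\sqsubseteq\mathbf\Theta$. A *successor* of $\mathbf T$ is a pair $\mathbf T^+=(\{X_i^+\}_{i=0}^N,\{K_i^+\}_{i=0}^{N-1})$ in which $X_0^+=\{x^+\}$, each $K_i^+$ is the restriction of $K_{i+1}$ to $X_i^+\times\Theta_i^+$, and

$$X_i^+\subseteq\bar X_{i+1}\quad(i\in[0..N]),\qquad \mathcal I(X_i^+,\Theta_i^+|K_i^+)\subseteq X_{i+1}^+\quad(i\in[0..N-1]).\tag{3}$$

**Assumption 5.** For all data as in Definition 4, the structure $\mathcal P_N$ represents at least one successor.

**Assumption 6.** The costs have the following properties.

1. For $X\subseteq X_{\rm f}$: $\ \ell(X,K_{\rm f},\Theta)+F(\mathcal I(X,\Theta|K_{\rm f}))\le F(X)$.
2. For $X'\subseteq X\subseteq X_{\rm f}$: $\ F(X')\le F(X)=F(\Psi(X)X_{\rm f})$.
3. There is a $\bar v\in\mathcal K_\infty$ such that $V(x,\mathbf\Theta)\le\bar v(\|x\|)$ whenever (2) is feasible.

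**Remark 7.** These are Assumptions 23, 26 and 27 of [1], and (3) rewrites its conditions (17). The $\mathcal K_\infty$ bounds on $F$, the lower bound on $V$, and the state constraint in (17d) have been dropped.

Three details are fixed as the proofs in [1] use them: $\gamma=\Psi(X_N)$, $X_0^+=\{x^+\}$, and $K_i^+$ must be representable also for $i=0$. The last requirement is automatic when the first input is a free decision variable. The printed Assumption 26(ii) starts at $i=1$, and Section 5.1 shows that the theorem fails with that range.

### 4.2 Main result

**Algorithm 1.** At each time $k$, find a minimizer $\mathbf T^\star$ of (2) for $(x(k),\mathbf\Theta_k)$ and apply $u(k)=K_0^\star(x(k),\theta(k))$ to (1).

Since $Q$ has full column rank, there is an $m>0$ with $\|x\|\le m\|Qx\|$ for all $x$. Put $g(r)=m\,\bar v(r)^{1/c}$, so that $g\in\mathcal K_\infty$.

**Theorem 8** (cf. [1, Theorem 29]). *Let Assumptions 3, 5 and 6 hold.*

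*(i) For all data as in Definition 4, there is a $\mathbf T^+\in\mathcal T_N(x^+,\mathbf\Theta^+)$ with*

$$J_N(\mathbf T^+,\mathbf\Theta^+)\le J_N(\mathbf T,\mathbf\Theta)-\|Qx\|^c.\tag{4}$$

*In particular, Algorithm 1 is recursively feasible.*

*(ii) For every admissible scheduling signal, every $x(0)\in\mathcal X_N(\mathbf\Theta_0)$, and every choice of minimizers,*

$$\|x(k)\|\le\beta(\|x(0)\|,k),\qquad \beta(r,t)=g\!\left(\frac{g(r)}{(t+1)^{1/c}}\right).\tag{5}$$

*Thus the origin is asymptotically stable on $\mathcal X_N(\mathbf\Theta_0)$.*

**Proof.** *Proof of (i).* By homogeneity, the set $Z=\mathcal I(\gamma X_{\rm f},\Theta|K_{\rm f})$ equals $\gamma\,\mathcal I(X_{\rm f},\Theta|K_{\rm f})$. Hence $\Psi(Z)=\lambda\gamma$ and $Z\subseteq\bar X_{N+1}\subseteq X_{\rm f}$. Assumption 6.2 gives $F(\bar X_{N+1})=F(Z)$ and $F(\bar X_N)=F(X_N)$, so Assumption 6.1 with $X=\bar X_N$ reads

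$$\ell(\bar X_N,K_N,\Theta_N)+F(\bar X_{N+1})\le F(X_N).\tag{6}$$

Let $\mathbf T^+$ be a represented successor. For every $i\in[0..N-1]$, its controller $K_i^+$ is the restriction of $K_{i+1}$ to

$$X_i^+\times\Theta_i^+\subseteq\bar X_{i+1}\times\Theta_{i+1}.$$

A restriction remains $\mathcal{CH}_1$ and $\mathbb U$-valued, and it enlarges neither the image nor the stage cost. The images of stages $1,\dots,N$ of the extended tube lie in $\mathbb X$, the last one being $Z$. Together with (3) and $X_N^+\subseteq\bar X_{N+1}\subseteq X_{\rm f}$, this shows $\mathbf T^+\in\mathcal T_N(x^+,\mathbf\Theta^+)$. By monotonicity of $F$ and (6),

$$J_N(\mathbf T^+,\mathbf\Theta^+)\le\sum_{i=1}^{N}\ell(\bar X_i,K_i,\Theta_i)+F(\bar X_{N+1})\le J_N(\mathbf T,\mathbf\Theta)-\ell(X_0,K_0,\Theta_0).$$

Since $X_0=\{x\}$, the subtracted term is at least $\|Qx\|^c$.

*Proof of (ii).* By (i), the numbers $V_k=V(x(k),\mathbf\Theta_k)\ge0$ exist for all $k$ and satisfy $\|Qx(k)\|^c\le V_k-V_{k+1}$. Summing and applying Assumption 6.3 gives

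$$\sum_{i=j}^{k}\|x(i)\|^c\le m^cV_j\le g(\|x(j)\|)^c,\qquad 0\le j\le k.\tag{7}$$

Fix $k$. The sum from $0$ to $k$ has $k+1$ terms, so some $j\in[0..k]$ satisfies

$$\|x(j)\|\le \frac{g(\|x(0)\|)}{(k+1)^{1/c}}.$$

For this $j$, keeping only the last term of the sum in (7) gives $\|x(k)\|\le g(\|x(j)\|)$. Since $g$ is increasing, (5) follows. Finally, $\beta\in\mathcal{KL}$ because $g\in\mathcal K_\infty$. $\square$

**Remark 9.** The proof does not need the successor lemma [1, Lemma 24], since Assumption 5 already provides a successor. The existence statement of that lemma is also immediate in the present notation. Each stage of the extended tube maps into the next, so $X_0^+=\{x^+\}$ and $X_i^+=\bar X_{i+1}$ for $i\ge1$ satisfy (3).

**Remark 10.** The Lyapunov route of [1] asks for a function of $(x,k)$ on a fixed invariant set, whereas both $V$ and its domain change with $\mathbf\Theta_k$. This issue does not arise above, because (7) concerns a single trajectory. The function $\beta$ depends only on $m$, $c$ and $\bar v$, so it serves all initial scheduling tubes at once.

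## 5 Examples

Both examples use the scalar system $x(k+1)=2x(k)+u(k)$, with $\Theta$ a singleton and

$$\mathbb X=\mathbb U=[-2,2],\qquad X_{\rm f}=[-1,1],\qquad K_{\rm f}(x)=-2x,$$

$$N=2,\qquad Q=R=c=1,\qquad F(X)=3\sup_{x\in X}|x|.$$

Assumption 3 holds with $\lambda=0$, and Assumptions 6.1 and 6.2 hold by inspection.

### 5.1 The first controller must be representable

Let $\mathcal P_N$ allow all singletons as cross sections, with $K_0=0$ and $K_1=K_{\rm f}$ as the only controllers. A feasible tube exists exactly when $|x|\le\frac12$. Its cross sections are $\{x\},\{2x\},\{0\}$, and its cost is $7|x|$.

The sets $\{2x\},\{0\},\{0\}$ of its successor are representable, and so is $K_1^+$. Hence the assumptions of [1] hold as printed, the range $i\in[1..N-2]$ being empty. However, the closed loop sends $x=\frac12$ to the infeasible state $1$. The case $i=0$ therefore cannot be omitted from Assumption 5.

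### 5.2 The feasible region need not be proper

Let $\mathcal P_N$ allow only the cross section $\{0\}$ and the zero controller. All assumptions hold, and $\mathcal X_N(\mathbf\Theta)=\{0\}$.

In [1] the feasible region is taken to be proper and compact (see the proof of Proposition 20 there). This example shows that properness is a property of the chosen design and does not follow from the hypotheses of the theorem. Theorem 8 does not rely on it. Estimate (5) holds on the whole feasible region, and hence on every proper compact set contained in it.

## 6 Concluding remarks

Under the hypotheses used in [1], recursive feasibility and stability of HpTMPC follow from one stagewise inclusion and one telescoping sum. The bound (5) is valid for an arbitrary $\bar v\in\mathcal K_\infty$ and is not claimed to be sharp. For instance, if $\bar v(r)=br^c$, then (4) gives the geometric decay $V_{k+1}\le(1-b^{-1}m^{-c})V_k$. Checking the hypotheses for particular designs, as in Section 5 of [1], is a separate task that has not been revisited here.
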